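# GAUSSIAN APPROXIMATION OF k-NN DENSITY AND REGRESSION ESTIMATORS AT A POINT FOR ALL k, WITH OPTIMAL ERROR EXPONENTS

Claude

*Autonomous unpublished manuscript*

The $k$-nearest neighbor density and regression estimators at a fixed point are coupled with Gaussian processes, in any dimension and simultaneously for all $k$ up to the sample size. Suppose that the residuals have bounded conditional moments of order $q\in(2,\infty]$. Suppose also that the mean and standard deviation of the response, given the distance from the point, are Hölder of orders $\beta\in(0,1]$ and $\gamma\in[0,\frac12]$ in the logarithm of the probability within that distance. Then the error in the sum of the $k$ nearest responses is $k^\theta$ up to a logarithmic factor, where $\theta=\max\{1/q,\ 1/4-\gamma/2,\ (1-\beta)/2\}$. No Gaussian process achieves a smaller exponent uniformly over this class. If the response itself has bounded conditional $q$th moments and the estimator is centered at the mean over its own neighborhood, no smoothness is needed and the optimal exponent is $\max\{1/q,1/4\}$.

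*Key words and phrases.* Density estimation, regression estimation, nearest neighbor, induced order statistics, strong approximation, lower bounds.

**1. Introduction.** The number of neighbors in a $k$-nearest neighbor ($k$-NN) estimator is usually chosen from the data, so one needs to know how the estimates for different $k$ behave together. Bhattacharya and Mack (1987) described this behavior at a point of the line, for sample size $n$ and $an^{4/5}\le k\le bn^{4/5}$. Under second-order smoothness and a fourth moment condition, the normalized density and regression estimators converge weakly, as functions of $t=k/n^{4/5}$, to a parabola plus a multiple of $B(t)/t$, where $B$ is a Brownian motion. These theorems carry no rate, and their authors asked for an extension to $b\to\infty$.

The multivariate case was treated by Bhattacharya and Mack (1990). On the scale $k\asymp n$, invariance principles for sums of induced order statistics are due to Bhattacharya (1974), Sen (1976) and Davydov and Egorov (2000). Horváth and Yandell (1988) and Portier (2025) studied the empirical process of the nearest responses for one $k$ at each $n$. Bugni, Canay and Kim (2026) compared these responses in total variation with an iid sample, which restricts the growth of $k$. Strong approximations are known for $k$-NN density estimators [Biau et al. (2011)] and, uniformly in the location, for regression estimators with nonrandom windows [Cattaneo and Yu (2025)].

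To our knowledge, the best attainable error for the $k$-NN regression process has not been determined. It does not follow from results for nonrandom windows, since inserting the random $k$-NN radius leaves a remainder of order $k^{1/4}$ in the sum of the responses [Kiefer (1970)].

In Section 2 we determine this error up to a logarithmic factor, at a fixed point and for the classes described in the abstract. We show that

(i) one construction approximates both estimators for all $k\le n$, with regression exponent $\theta$;

(ii) with centering at the mean over the actual neighborhood, a conditional moment bound alone gives a time-changed Brownian motion; and

(iii) the exponents in (i) and (ii) cannot be lowered uniformly over these classes by any Gaussian process.

In Section 3 we recover the theorems of Bhattacharya and Mack, let $b\to\infty$, and obtain confidence intervals for the local mean that allow $k$ to be chosen from the data.

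The proofs are in Sections 4 to 7. The conditional means are handled by a reverse martingale. The residuals are first made conditionally Gaussian, and their random variances are then replaced by nonrandom ones through a dyadic construction in the style of Komlós, Major and Tusnády (1976). A dyadic construction and a smoothness threshold of $\frac12$ also occur in the work of Brown, Cai, Low and Zhang (2002) on asymptotic equivalence under random design.

**2. The main results.** Let $(X_i,Z_i)$, $1\le i\le n$, be independent copies of $(X,Z)$, with $X$ in a metric space and $Z$ real. Fix a point $x$. Assume that the distance $Y$ from $X$ to $x$ has a continuous cdf $F_Y$, so that $U=F_Y(Y)$ is uniform on $(0,1)$. Let $U_{n1}<\dots<U_{nn}$ be the order statistics of the $U_i$, let $U_{n,n+1}=1$, and let $Z_{n1},\dots,Z_{nn}$ be the induced order statistics. The regression estimator is
$$\mu_{nk}=k^{-1}\sum_{j\le k}Z_{nj}.$$
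When $X$ has a density $f$ on $\mathbb R^d$, let $B_{nk}$ be the ball centered at $x$ that reaches the $k$th neighbor, and let $|B_{nk}|$ be its volume. The density estimator and the average of $f$ over this ball are
$$f_{nk}=(k-1)/(n|B_{nk}|),\qquad \bar f_{nk}=U_{nk}/|B_{nk}|.$$

Put
$$m(u)=E(Z\mid U=u),\quad s^2(u)=\operatorname{Var}(Z\mid U=u),\quad \bar m(u)=\frac1u\int_0^um,\quad h=m-\bar m .$$
Thus $\bar m(u)$ is the mean of $Z$ over the ball of probability $u$ around $x$. We write $s_n(t)=s(t/n)$, $h_n(t)=h(t/n)$ and $L_K=\log(eK)$. The assumptions are as follows.

1. For some $q\in(2,\infty]$, $E\{|Z-m(U)|^q\mid U\}\le1$. For $q=\infty$ this means $|Z-m(U)|\le1$.
2. For some $A\ge0$ and $0<\beta\le1$, $|m(u)-m(v)|\le A|\log(u/v)|^\beta$ for all $u,v\in(0,1]$.
3. For some $H\ge0$ and $0\le\gamma\le\frac12$, $|s(u)-s(v)|\le H|\log(u/v)|^\gamma$ for all $u\ne v$ in $(0,1]$.

Assumption 1 gives $s\le1$, so Assumption 3 with $\gamma=0$ and $H=1$ is no restriction. Section 3 relates these assumptions to local smoothness in $\mathbb R^d$.

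For Brownian motions $W_1$ and $W_2$, define
$$Q(t)=t\int_t^n\frac{dW_1(r)}r,\qquad \Gamma_k=\int_0^ks_n\,dW_2+\int_0^kh_n\,dW_1+h_n(k)Q(k).$$
The process $Q$ has covariance $t(1-t'/n)$ for $t\le t'$, so it is a Brownian bridge on $[0,n]$. Finally, let
$$\rho_K=K^{1/q}+HK^{1/4-\gamma/2}+AK^{(1-\beta)/2}.$$

All Brownian motions are standard and are constructed on an extension of the probability space. The construction depends on $n$ but not on $K$. Outside Section 3, constants $C$ depend at most on $q$.

THEOREM D. *If $X$ has a density on $\mathbb R^d$, there is a Brownian motion $W_1$ such that, for all $2\le K\le n$,*
$$E\max_{2\le k\le K}\bigl|k\log(f_{nk}/\bar f_{nk})+Q(k)\bigr|\le CL_K .$$

THEOREM R.1. *Under Assumptions 1, 2 and 3, there are independent Brownian motions $W_1$ and $W_2$ such that, for all $K\le n$,*
$$E\max_{k\le K}\bigl|k\{\mu_{nk}-\bar m(k/n)\}-\Gamma_k\bigr|\le C\rho_KL_K^3 .$$
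*When Theorem D applies, it holds with the same $W_1$.*

THEOREM R.2. *Suppose only that $E(|Z|^q\mid U)\le1$ for some $q\in(2,\infty)$, or that $|Z|\le1$ and $q=\infty$. Let $V(k)=k\operatorname{Var}(Z\mid U\le k/n)$. There is a Brownian motion $W$ such that, for all $K\le n$,*
$$E\max_{k\le K}\bigl|k\{\mu_{nk}-\bar m(U_{nk})\}-W(V(k))\bigr|\le C(K^{1/q}+K^{1/4})L_K^3 .$$

THEOREM R.3. *Fix $q$, $\beta$ and $\gamma$. There are $c>0$ and $K_0$ such that, whenever $K_0\le K\le n/2$, $A\ge0$ and $0\le H\le1$, some law of $(U,Z)$ satisfying Assumptions 1, 2 and 3 has the following property. For every Gaussian vector $(\Gamma_1^*,\dots,\Gamma_K^*)$, whatever its mean, its covariance and its coupling with the sample,*
$$P\Bigl[\max_{k\le K}|k\mu_{nk}-\Gamma_k^*|\ge c\rho_K\Bigr]\ge c .$$
*If $A=0$, this law has $m=0$ and satisfies the hypothesis of Theorem R.2.*

REMARK 2.1. Theorem R.3 matches Theorem R.1 up to the factor $L_K^3$, including the dependence on $A$ and $H$. With $A=0$, $H=1$ and $\gamma=0$ it matches Theorem R.2. For bounded residuals and fixed $A>0$ and $0<H\le1$, a polylogarithmic error is therefore available throughout the class if and only if $\beta=1$ and $\gamma=\frac12$. The extremal laws depend on $n$ and $K$, and we do not claim that the power of $L_K$ is optimal.

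REMARK 2.2. By itself, Theorem D is a form of the known approximation of uniform quantiles [Csörgő, Csörgő, Horváth and Mason (1986)]. What is added here is that it holds jointly with Theorem R.1.

REMARK 2.3. The time change in Theorem R.2 is analogous to the one found by Hall and Wellner (1979) for the mean residual life process. Nonrandom centering requires some regularity of $m$, for the same reason that trimmed means can have nonnormal limits [Stigler (1973)].

**3. Applications.** In this section the law of $(X,Z)$ is fixed, and constants may depend on it.

3.1. *Euclidean designs.* Let $X$ have a density $f$ on Euclidean $\mathbb R^d$, and let $\mu$ and $\sigma^2$ be the conditional mean and variance of $Z$ given $X$.

COROLLARY 1. *Suppose that, near $x$, $f$ is positive and Lipschitz, $\mu$ is Lipschitz, and $\sigma$ is Hölder of order $\gamma\in[0,\frac12]$, where $\gamma=0$ means bounded. Suppose that the conditional $L^q$ norm of $Z-\mu(X)$ is bounded near $x$ for some $q\in(2,\infty]$. If $K\to\infty$ and $K/n\to0$, there are independent $W_1$ and $W_2$ for which Theorem D holds and*
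$$\max_{k\le K}\bigl|k\{\mu_{nk}-\bar m(k/n)\}-\Gamma_k\bigr|=O_p\bigl[\{K^{1/q}+K^{1/4-\gamma/2}(K/n)^{\gamma/d}\}L_K^3\bigr].\tag{1}$$

PROOF. Given $Y=y$, we have $X=x+y\omega$, where $\omega$ has a density $p_y(\omega)$ on the unit sphere proportional to $f(x+y\omega)$. For small $y$, this density is bounded away from $0$ and Lipschitz in $y$. Hence $m$ is Lipschitz as a function of $y$. Also, $s$ is the $L^2(d\omega)$ norm of the vector
$$p_y(\omega)^{1/2}\bigl(\sigma(x+y\omega),\ \mu(x+y\omega)-m\bigr),$$
so it is Hölder of order $\gamma$ in $y$.

Let $u_0=2K/n$. Since $F_Y(y)\asymp y^d$ and $yF_Y'(y)\asymp F_Y(y)$, the radii corresponding to $u,u'\le u_0$ satisfy $|y-y'|\le Cu_0^{1/d}|\log(u/u')|$. Whenever $U_i>u_0$, replace $Z_i$ by an independent draw from the conditional law given $U=u_0$. This does not change $\Gamma_k$ or $\bar m(k/n)$ for $k\le K$. With probability tending to 1 it does not change $\mu_{nk}$, $k\le K$, either. After division by a constant, the new responses satisfy Assumptions 1 to 3 with $\beta=1$, $A\le C$ and $H\le Cu_0^{\gamma/d}$. Apply Theorem R.1. □

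The assumptions of Bhattacharya and Mack (1987) imply those of Corollary 1 with $d=1$, $q=4$ and $\gamma=0$. They also give $s(u)\to\sigma(x)$ and $h(u)\to0$ as $u\to0$. By Doob's inequality,
$$\max_{k\le K}|\Gamma_k-\sigma(x)W_2(k)|=o_p(K^{1/2}).$$
Further, $-Q(k)=W_0(k)+O_p(Kn^{-1/2})$ uniformly in $k\le K$, for a Brownian motion $W_0$ independent of $W_2$. For $an^{4/5}\le k\le bn^{4/5}$, Taylor's formula gives, uniformly,
$$\bar f_{nk}=f+\Bigl\{\frac{f''}{24f^2}+o_p(1)\Bigr\}\frac{k^2}{n^2},\qquad \bar m(k/n)=\mu+\Bigl\{\frac{f\mu''+2f'\mu'}{24f^3}+o(1)\Bigr\}\frac{k^2}{n^2},$$
with all functions evaluated at $x$. Their two theorems follow, jointly and with independent Brownian motions. Any $q>2$ can replace the fourth moment.

With the exact centering $\bar m(k/n)$ and the process $\Gamma_k$, the regression error in their normalization is $O_p(n^{-1/5}\log^3n)$. It falls to $O_p(n^{-2/5}\log^3n)$ if the residuals are bounded and $\sigma$ is Hölder of order $\frac13$ near $x$.

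Corollary 1 also permits $b\to\infty$ with $b=o(n^{1/5})$. If $\sum|c_k|$ is bounded and $c_k$ vanishes outside $[\varepsilon K,K]$ for a fixed $\varepsilon>0$, then (1) gives
$$\sum c_k\mu_{nk}=\sum c_k\bar m(k/n)+\sum c_k\Gamma_k/k+o_p(K^{-1/2}).$$
The best linear unbiased estimators of Bhattacharya and Mack have this form when $a/b$ is fixed. Their random part therefore stays asymptotically Gaussian in this range. The useful size of $b$ is limited by the departure of $\bar m$ from a parabola.

3.2. *Intervals for a data-dependent $k$.* Put $\hat V_k=\sum_{j\le k}(Z_{nj}-\mu_{nk})^2$ and
$$\mathsf a_n=(2\log\log n)^{1/2},\qquad \mathsf b_n=2\log\log n+\tfrac12\log\log\log n-\tfrac12\log\pi .$$

COROLLARY 2. *Suppose that $E(|Z|^q\mid U)$ is bounded for some $q>2$ and that $\inf_u\operatorname{Var}(Z\mid U\le u)>0$. Then*
$$P\Bigl[\mathsf a_n\max_{\log n\le k\le n}k\hat V_k^{-1/2}|\mu_{nk}-\bar m(U_{nk})|-\mathsf b_n\le y\Bigr]\to\exp(-e^{-y}).$$

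PROOF. Rescale $Z$ so that Theorem R.2 applies, and let $r=\min(2,q/2)>1$. Given the $U_{nj}$, the $Z_{nj}$ are independent [Bhattacharya (1974), Lemma 1]. Apply the von Bahr–Esseen and Doob inequalities conditionally, and apply Lemma 2(iii) below to the conditional means. For $i=1,2$ this gives
$$E\max_{k\le K}\Bigl|\sum_{j\le k}Z_{nj}^i-kE(Z^i\mid U\le k/n)\Bigr|\le CK^{1/r}.$$
Use this bound and Theorem R.2 on dyadic ranges of $k$. For some $c>0$ and uniformly in $k\ge\log n$, we find that $\hat V_k/V(k)-1$ is $O_p\{(\log n)^{-c}\}$. So is the error in Theorem R.2 divided by $k^{1/2}$.

We have $V(k)\asymp k$, and $0\le V(k+1)-V(k)\le5$ by (8) below. Hence the maximum of $|W(t)|t^{-1/2}$ over the points $V(k)$, $\log n\le k\le n$, differs by $O_p\{(\log n)^{-c}\}$ from its supremum over the interval $[t_n,t_n']$ that they span. Here $\log(t_n'/t_n)\sim\log n$. For any such intervals, $\mathsf a_n\sup|W(t)|t^{-1/2}-\mathsf b_n$ has the stated limit [Darling and Erdős (1956)]. The errors above are negligible on this scale. □

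Corollary 2 gives asymptotically valid intervals for the mean of $Z$ over the selected neighborhood, however $k\ge\log n$ is selected. Armstrong and Kolesár (2018) obtained a related adjustment for kernel bandwidths.

**4. Proof of Theorem D.** The variables $e_j=j\log(U_{n,j+1}/U_{nj})$, $1\le j\le n$, are independent standard exponentials [Rényi (1953)]. Put $\xi_j=1-e_j$, $\mathscr F_j=\sigma(e_j,\dots,e_n)$ and
$$\tau_k=\log(nU_{nk}/k),\qquad \tau_k^+=\log(nU_{n,k+1}/k)=\tau_k+e_k/k .$$

LEMMA 1. *We have $\tau_k=\sum_{j=k}^n\xi_j/j+r_k$ with $|r_k|\le1/k$. Moreover, $\max_{k\ge N}(|\tau_k|+|\tau_k^+|)$ has $L^2$ norm at most $CN^{-1/2}$.*

PROOF. Use $\log U_{nk}=-\sum_{j=k}^ne_j/j$ and compare $\sum_{j=k}^n1/j$ with $\log(n/k)$. The same formula holds for $\tau_k^+$, with the sum starting at $k+1$. Now apply Doob's inequality, summing from $n$ downward. □

By Theorem 1 of Komlós, Major and Tusnády (1976), there is a Brownian motion $W_1$ such that $\Delta_k=\sum_{j\le k}\xi_j-W_1(k)$ satisfies
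$$P\Bigl[\max_{k\le K}|\Delta_k|>C\log K+y\Bigr]\le Ce^{-cy}$$
for all $K\le n$ and $y>0$. Thus
$$E\max_{k\le K}|\Delta_k|\le CL_K.\tag{2}$$

Let $g_j=W_1(j)-W_1(j-1)$. Summation by parts gives, for $k\le K$,
$$k\Bigl|\sum_{j=k}^n\frac{\xi_j-g_j}j\Bigr|\le2\max_{j\le K}|\Delta_j|+K\sum_{K<j<n}\frac{|\Delta_j|}{j^2}+\frac Kn|\Delta_n| .$$
By (2), the right side has expectation at most $CL_K$. Also, $k\sum_{j=k}^ng_j/j-Q(k)$ is a centered normal variable with variance at most 2. By Lemma 1,
$$E\max_{k\le K}|k\tau_k-Q(k)|\le CL_K.\tag{3}$$
Theorem D follows, since $k\log(f_{nk}/\bar f_{nk})=k\log(1-1/k)-k\tau_k$. □

The construction of $W_1$ and the bounds (2) and (3) do not require a density.

**5. Proof of Theorem R.1.** Write
$$k\mu_{nk}=\sum_{j\le k}m(U_{nj})+\sum_{j\le k}\varepsilon_j,\qquad \varepsilon_j=Z_{nj}-m(U_{nj}).\tag{4}$$
Lemmas 2 and 3 treat the first sum, and Lemmas 4 to 7 the second.

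By a *range* we mean $\{1\}$ or the set of integers in $(N,N']$, where $N=2^i<n$ and $N'=\min(2N,n)$. A maximum of partial sums over $k\le K$ is bounded by adding the corresponding maxima for the at most $CL_K$ ranges that meet $[1,K]$. The range $\{1\}$ is always handled by first moments and will be ignored.

LEMMA 2. *Suppose that $h$ is bounded, and let*
$$D_j=h(U_{nj})-j\int_{U_{nj}}^{U_{n,j+1}}h(u)\,\frac{du}u .$$

(i) $\sum_{j\le k}m(U_{nj})=k\bar m(U_{n,k+1})+\sum_{j\le k}D_j$.

(ii) *For every constant $c$, $E(D_j-c\xi_j\mid\mathscr F_{j+1})=0$ and*
$$E\{(D_j-c\xi_j)^2\mid\mathscr F_{j+1}\}=E\{(h(U_{nj})-c)^2\mid\mathscr F_{j+1}\}.$$

(iii) *For every measurable $\psi$ with $|\psi|\le1$,*
$$\Bigl\|\max_{k\le K}\Bigl|\sum_{j\le k}\psi(U_{nj})-n\int_0^{k/n}\psi\Bigr|\Bigr\|_2\le CK^{1/2}.$$

PROOF. Since $u\bar m'(u)=h(u)$ almost everywhere,
$$D_j=m(U_{nj})+(j-1)\bar m(U_{nj})-j\bar m(U_{n,j+1}),$$
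and (i) follows by telescoping.

Next, $D_j-c\xi_j=\phi(e_j)-\int_0^{e_j}\phi$, where $\phi(y)=h(U_{n,j+1}e^{-y/j})-c$. For a fixed bounded $\phi$ and a standard exponential $e$, integration by parts gives
$$E\int_0^e\phi=E\phi(e),\qquad E\Bigl(\int_0^e\phi\Bigr)^2=2E\Bigl\{\phi(e)\int_0^e\phi\Bigr\}.$$
This proves (ii).

For (iii), apply (i) and (ii) with $\psi$ in place of $m$, so that $|h|\le2$. Doob's inequality, summing from $K$ downward, bounds the sums of the $D_j$. The remaining term is at most $2k|\tau_k^+|$. By Lemma 1 on each range, its maximum has $L^2$ norm at most $CK^{1/2}$. □

LEMMA 3. *Under Assumption 2,*
$$E\max_{k\le K}\Bigl|\sum_{j\le k}m(U_{nj})-k\bar m(k/n)-\int_0^kh_n\,dW_1-h_n(k)Q(k)\Bigr|\le CAK^{(1-\beta)/2}L_K^2 .$$

PROOF. Since $\bar m(u)=\int_0^1m(uv)\,dv$, we have
$$|h|\le A,\qquad |h(u)-h(v)|\le2A|\log(u/v)|^\beta.\tag{5}$$
By Lemma 2(i), the expression to be bounded is the sum of
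$$\begin{aligned}
R_1&=k\{\bar m(U_{n,k+1})-\bar m(k/n)\}-h_n(k)Q(k),& R_2&=\sum_{j\le k}\{D_j-h_n(j)\xi_j\},\\
R_3&=\sum_{j\le k}h_n(j)g_j-\int_0^kh_n\,dW_1,& R_4&=\sum_{j\le k}h_n(j)(\xi_j-g_j).
\end{aligned}$$

The difference in braces in $R_1$ equals $\int_0^{\tau_k^+}h_n(ke^y)\,dy$. Hence
$$|R_1|\le A\{|k\tau_k-Q(k)|+e_k+2k|\tau_k^+|^{1+\beta}\}.$$
By (3) and Lemma 1 on each range, $E\max_{k\le K}|R_1|\le CAK^{(1-\beta)/2}L_K$.

The terms of $R_2$ are reverse martingale differences. By Lemma 2(ii), (5) and Lemma 1, their second moments are at most $4A^2E|\tau_j|^{2\beta}\le CA^2j^{-\beta}$. The increments of $R_3$ are independent and centered, and (5) gives the same bound for their variances. Since $\sum_{j\le K}j^{-\beta}\le K^{1-\beta}L_K$, Doob's inequality handles both terms.

For $R_4$, cut the range $(N,N']$ into blocks of $\lceil N^{1/2}\rceil$ integers, the last possibly shorter. Let $\hat h_j$ be the value of $h_n$ at the first integer of the block containing $j$. By (5), $|h_n(j)-\hat h_j|\le CAN^{-\beta/2}$. Apply Doob's inequality separately to the $\xi_j$ and the $g_j$. It shows that replacing $h_n(j)$ by $\hat h_j$ costs at most $CAN^{(1-\beta)/2}$ in expectation.

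The supremum and the total variation of $\hat h$ on the range are at most $CAN^{(1-\beta)/2}$. Summation by parts and (2) therefore bound what remains by $CAN^{(1-\beta)/2}L_N$. Add over the ranges. □

For laws on $\mathbb R^M$ with finite means, let $\mathcal K$ denote the infimum of $E\max_k|\sum_{j\le k}(a_j-b_j)|$ over all couplings $(a,b)$. This is a Kantorovich metric, and an optimal coupling can be chosen measurably in the two laws [Villani (2009), Corollary 5.22].

For $v\in[0,\infty)^M$, let $\mathcal N_v$ be the law of independent $N(0,v_j)$ variables. Put $v(I)=\sum_{j\in I}v_j$ and
$$\kappa(v,w)=\max_I\bigl|v(I)^{1/2}-w(I)^{1/2}\bigr|,$$
where $I$ runs over intervals of integers.

LEMMA 4. $\mathcal K(\mathcal N_v,\mathcal N_w)\le C\kappa(v,w)L_M^{3/2}$.

PROOF. Append zeros so that $M$ is a power of 2, and write $\kappa=\kappa(v,w)$. For a dyadic interval $I$ with left and right halves $I'$ and $I''$, choose $\varphi\in[0,\pi/2]$ such that
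$$(v(I')^{1/2},v(I'')^{1/2})=v(I)^{1/2}(\cos\varphi,\sin\varphi).$$
Define $\varphi^*$ from $w$ in the same way.

Take independent standard normals $\zeta_0$ and $\zeta_I$. For the whole interval $I$, set $a_I=v(I)^{1/2}\zeta_0$. Then define recursively
$$a_{I'}=a_I\cos^2\varphi+v(I)^{1/2}\zeta_I\sin\varphi\cos\varphi,\qquad a_{I''}=a_I-a_{I'} .$$
These two variables are uncorrelated, with variances $v(I')$ and $v(I'')$. By induction the variables at each level are independent, and those at the last level have law $\mathcal N_v$. Construct $b$ from $w$ using the same $\zeta$'s.

Let $\Lambda(k)=\sum_{j\le k}(a_j-b_j)$. If $I=(l,r]$ has midpoint $c$, then
$$\Lambda(c)=\Lambda(l)\sin^2\varphi+\Lambda(r)\cos^2\varphi+y_I,$$
where
$$y_I=(\cos^2\varphi-\cos^2\varphi^*)b_I+\tfrac12\{v(I)^{1/2}\sin2\varphi-w(I)^{1/2}\sin2\varphi^*\}\zeta_I .$$
The first two terms of $\Lambda(c)$ form a convex combination. Hence $\max|\Lambda|$ is at most $|\Lambda(M)|$ plus the sum, over the $\log_2M$ levels, of $\max_I|y_I|$.

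The point $(w(I')^{1/2},w(I'')^{1/2})$ lies within $2^{1/2}\kappa$ of the line through the origin at angle $\varphi$. Therefore $w(I)^{1/2}\sin|\varphi-\varphi^*|\le2^{1/2}\kappa$, and so $w(I)^{1/2}|\varphi-\varphi^*|\le C\kappa$. It follows that each $y_I$, like $\Lambda(M)$, is centered normal with standard deviation at most $C\kappa$. Each level thus contributes at most $C\kappa L_M^{1/2}$ to the expectation. □

The next lemma is the source of the threshold $\gamma=\frac12$.

LEMMA 5. *Let $\phi$ be a measurable function on an interval, with $0\le\phi\le1$ and*
$$|\phi(t)-\phi(t')|\le\eta\max(1,|t-t'|/\delta)^{1/2}$$
*for some $\eta\ge0$ and $\delta>0$. Put $\Phi(I)=(\int_I\phi^2)^{1/2}$. If the corresponding endpoints of two subintervals $I$ and $J$ differ by at most $\delta$, then*
$$|\Phi(I)-\Phi(J)|\le C\eta\delta^{1/2}+2\bigl||I|^{1/2}-|J|^{1/2}\bigr| .$$

PROOF. We may assume $\eta>0$. If one interval is shorter than $\delta$, both lie in an interval of length at most $3\delta$. There $\phi$ is within $3^{1/2}\eta$ of a constant in $[0,1]$, and the triangle inequality gives the result.

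Otherwise, move the endpoints linearly from those of $I$ to those of $J$ as a parameter runs over $[0,1]$. Denote the moving endpoints by $l<r$, and let primes denote derivatives in the parameter. Put $\ell=r-l\ge\delta$ and $P=\int_l^r\phi^2$. Then $|l'|,|r'|\le\delta$ and, almost everywhere,
$$P'=r'\phi^2(r)-l'\phi^2(l)=l'\{\phi^2(r)-\phi^2(l)\}+\ell'\phi^2(r).$$

Let $\phi_*=\max\{\phi(l),\phi(r)\}$. If $\phi_*\le2\eta$, then $|P'|\le8\delta\eta^2$.

If $\phi_*>2\eta$, put $\ell_*=\min\{\ell,\delta\phi_*^2/(4\eta^2)\}$. Then $\phi\ge\phi_*/2$ on a subinterval of length $\ell_*$ next to one endpoint, so $P^{1/2}\ge\phi_*\ell_*^{1/2}/2$. Also,
$$|\phi(r)-\phi(l)|\le\min\{\phi_*,\eta(\ell/\delta)^{1/2}\}\le2\eta(\ell_*/\delta)^{1/2}.$$
Consequently,
$$|\phi^2(r)-\phi^2(l)|\le8\eta(P/\delta)^{1/2},\qquad \phi_*^2\le2P^{1/2}(\ell^{-1/2}+2\eta\delta^{-1/2}).$$

In both cases,
$$|P'|\le8\delta\eta^2+16\eta(\delta P)^{1/2}+2P^{1/2}|\ell'|\ell^{-1/2}.$$
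The derivative of $(P+\delta\eta^2)^{1/2}$ is therefore at most $12\eta\delta^{1/2}+|\ell'|\ell^{-1/2}$ in absolute value. This function differs from $P^{1/2}$ by at most $\eta\delta^{1/2}$, and integration completes the proof. □

From now on, $T_j=nU_{nj}$.

LEMMA 6. *On a range $(N,N']$, let $v_j=s_n^2(T_j)$ and $w_j=\int_{j-1}^js_n^2$. Under Assumptions 1 and 3,*
$$E\kappa(v,w)\le C(1+HN^{1/4-\gamma/2})L_N^{1/2}.$$

PROOF. Since $\kappa(v,w)\le N^{1/2}$ always, we may assume that $N$ is large. Let $\psi$ be $1$ or $s_n^2$, and let $J$ be a subinterval of $(0,\min(3N,n)]$. Then $\sum_{T_j\in J}\psi(T_j)$ is a sum of $n$ independent variables in $[0,1]$. Its mean is $\int_J\psi$, and its variance is at most its mean.

Apply Bernstein's inequality to the $O(N^2)$ intervals with integer endpoints. Outside an event of probability $CN^{-2}$, it gives
$$\Bigl|\Bigl\{\sum_{T_j\in J}\psi(T_j)\Bigr\}^{1/2}-\Bigl\{\int_J\psi\Bigr\}^{1/2}\Bigr|\le CL_N^{1/2}.\tag{6}$$
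Rounding the endpoints inward and outward extends (6) to all $J$. The exceptional event contributes at most a constant to $E\kappa$.

Suppose that (6) holds. Taking $\psi=1$ shows first that $T_{N'}\le\min(3N,n)$, and then that
$$|T_j-j|\le\delta:=C(NL_N)^{1/2}\le N/2,\qquad N\le j\le N' .$$
On $[N/2,\min(3N,n)]$, the function $\phi=s_n$ satisfies the hypothesis of Lemma 5 with $\eta=H(2\delta/N)^\gamma$.

For $I=(l,r]\subset(N,N']$ with integer endpoints, take $J=(T_l,T_r]$. By (6), both $|v(I)^{1/2}-\Phi(J)|$ and $||I|^{1/2}-|J|^{1/2}|$ are at most $CL_N^{1/2}$. Moreover, $w(I)^{1/2}=\Phi(I)$ and $\eta\delta^{1/2}\le CHN^{1/4-\gamma/2}L_N^{1/2}$. Lemma 5 now gives the result. □

LEMMA 7. *Under Assumptions 1 and 3, there is a Brownian motion $W_2$, independent of $(U_{nj})$, such that for all $K\le n$,*
$$E\max_{k\le K}\Bigl|\sum_{j\le k}\varepsilon_j-\int_0^ks_n\,dW_2\Bigr|\le C(K^{1/q}+HK^{1/4-\gamma/2})L_K^3 .$$

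PROOF. We use the following theorem of Sakhanenko (1985). For $p>2$, independent centered variables $\varepsilon_j$ can be coupled with independent centered normals $a_j$ of the same variances so that, with an absolute constant $C$,
$$\Bigl\|\max_k\Bigl|\sum_{j\le k}(\varepsilon_j-a_j)\Bigr|\Bigr\|_p\le Cp^2\Bigl(\sum E|\varepsilon_j|^p\Bigr)^{1/p}.$$

Given $(U_{nj})$, the residuals in (4) are independent and centered, with variances $v_j$. On a range $(N,N']$, apply the theorem with $p=q$, or with $p=2+L_N$ if $q=\infty$. The conditional law of the residuals is then within $\mathcal K$-distance $CN^{1/q}L_N^2$ of $\mathcal N_v$. By Lemmas 4 and 6, its expected distance from $\mathcal N_w$ is at most $C(N^{1/q}+HN^{1/4-\gamma/2})L_N^2$.

Given $(U_{nj})$, choose optimal couplings with $\mathcal N_w$, independently on the different ranges. The resulting normals $b_1,\dots,b_n$ are independent with variances $w_j$. This law does not depend on the conditioning, so they are independent of $(U_{nj})$. Draw $W_2$ from the law of a Brownian motion conditioned on $\int_{j-1}^js_n\,dW_2=b_j$ for all $j$, and add the bounds over the ranges. □

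To finish, take $W_1$ of Section 4 conditionally independent of the responses and of $W_2$, given $(U_{nj})$. Since $W_2$ is independent of $(U_{nj})$, the two Brownian motions are independent. Theorem R.1 follows from (4) and Lemmas 3 and 7. □

**6. Proof of Theorem R.2.** Now $|m|\le1$, $s\le1$ and $|h|\le2$. Thus $|D_j|\le2(1+e_j)$ and $k|\bar m(U_{n,k+1})-\bar m(U_{nk})|\le2e_k$. By (4) and Lemma 2(i),
$$\Bigl|k\{\mu_{nk}-\bar m(U_{nk})\}-\sum_{j\le k}(\varepsilon_j+D_j)\Bigr|\le2e_k.\tag{7}$$
The function $\int_0^um^2-u\bar m^2(u)$ vanishes at $0$ and has derivative $h^2$ almost everywhere. Hence
$$V(k)=\int_0^k(s_n^2+h_n^2).\tag{8}$$
Lemma 7, applied to $Z/2$ with $\gamma=0$ and $H=1$, handles the residuals. For the $D_j$, put $w_j^*=\int_{j-1}^jh_n^2$.

LEMMA 8. *The conditional law of $(D_j)_{N<j\le N'}$ given $\mathscr F_{N'+1}$ has expected $\mathcal K$-distance at most $CN^{1/4}L_N^{1/2}$ from $\mathcal N_{w^*}$.*

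PROOF. Condition on $\mathscr F_{N'+1}$. By Lemma 2(ii), $D_{N'},\dots,D_{N+1}$ are martingale differences in this order. The martingale Skorokhod embedding [Hall and Heyde (1980), Theorem A.1] represents them as
$$\sum_{k<j\le N'}D_j=B\Bigl(\sum_{k<j\le N'}t_j\Bigr).$$
Here $B$ is a Brownian motion, $t_j\ge0$, the $t_j-D_j^2$ are martingale differences in the same order, and $Et_j^2\le CED_j^4\le C$. The increments of $B$ at the times $\int_k^{N'}h_n^2\le4N$ have law $\mathcal N_{w^*}$.

Let $\Theta$ be the largest difference between corresponding random and nonrandom times. Each such difference is a sum of terms
$$(t_j-D_j^2)+\{D_j^2-h^2(U_{nj})\}+\{h^2(U_{nj})-w_j^*\}.$$
Doob's inequality applies to the first terms and, by Lemma 2(ii), to the second. Lemma 2(iii) applies to the third. Therefore $y=1+\{E(\Theta^2\mid\mathscr F_{N'+1})\}^{1/2}$ satisfies $Ey\le CN^{1/2}$.

Let $\omega(z)$ be the supremum of $|B(t)-B(t')|$ over $0\le t\le4N$, $t'\ge0$ and $|t-t'|\le z$. For $z\ge1$, $\|\omega(z)\|_2\le C(zL_N)^{1/2}$. Split according to the dyadic size of $\Theta/y$, and use the Cauchy–Schwarz and Chebyshev inequalities. This gives
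$$E\{\omega(\Theta)\mid\mathscr F_{N'+1}\}\le C\sum_{i\ge0}(2^iyL_N)^{1/2}2^{-i}\le C(yL_N)^{1/2}.$$
Forward partial sums are differences of backward ones, so the $\mathcal K$-distance is at most twice this bound. Take expectations. □

Use optimal conditional couplings in Lemma 8, going from the highest range to the lowest with fresh randomization each time. The normal vector for a range is independent of $\mathscr F_{N'+1}$ and of the earlier randomizations, hence of all the earlier vectors. We obtain independent variables $b_j^*\sim N(0,w_j^*)$ with
$$E\max_{k\le K}\Bigl|\sum_{j\le k}(D_j-b_j^*)\Bigr|\le CK^{1/4}L_K^{1/2}.$$
They are functions of $(U_{nj})$ and independent randomization, so they are independent of $W_2$.

By (8), $\sum_{j\le k}b_j^*+\int_0^ks_n\,dW_2$ has independent centered normal increments and variance $V(k)$. It can therefore be written as $W(V(k))$. The theorem follows from (7). □

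**7. Proof of Theorem R.3.** Write $S_k=k\mu_{nk}$. We show that one of the three laws described below has the required property. Each can be realized in $\mathbb R^d$ with $X$ uniform on a ball centered at $x$.

Suppose that no $c$ and $K_0$ will do. Then there is a sequence of values $(n,K,A,H)$, with $K\to\infty$, along which each of the three laws admits Gaussian vectors satisfying
$$\max_{k\le K}|S_k-\Gamma_k^*|=o_p(\rho_K).\tag{9}$$
Pass to a subsequence on which $K/n$ converges and one of the following three cases holds. They are exhaustive because $K^{1/q}\ge1$.

We shall use two standard facts. A weak limit of normal laws is normal or degenerate. If $k\sim K/2$, then $(T_k-k)/K^{1/2}$ has a nondegenerate normal limit, since $K\le n/2$. For checking Assumptions 2 and 3, note that
$$|\min(t,K)-\min(t',K)|\le K|\log(t/t')|.\tag{10}$$

*Case 1: $\rho_K=O(K^{1/q})$.* Let $Z$ be independent of $U$, equal to each of $\pm K^{1/q}$ with probability $1/(2K)$, and zero otherwise. Then $m=0$, $s$ is constant, and Assumption 1 holds. The variable $K^{-1/q}S_K$ converges in law to the difference of two independent Poisson variables with mean $\frac12$. This contradicts (9).

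*Case 2: $\rho_K=O(AK^{(1-\beta)/2})$.* Let $k_0=\lceil K/2\rceil$ and $\psi(y)=(1-|y|)_+$. Take
$$Z=m(U)=AK^{-\beta/2}\psi\{(nU-k_0)/K^{1/2}\}.$$
Here $s=0$. Assumption 2 holds for large $K$ by (10), because $|\psi(y)-\psi(y')|\le|y-y'|^\beta$.

Let $\Psi(y)=\int_{-\infty}^y\psi$. The sum
$$K^{-1/2}\sum_{T_j\le k_0+yK^{1/2}}\psi\{(T_j-k_0)/K^{1/2}\}$$
has mean $\Psi(y)$ and variance $O(K^{-1/2})$. By monotonicity it converges to $\Psi(y)$ in probability, uniformly in $y$. Hence
$$\frac{S_{k_0}}{AK^{(1-\beta)/2}}=\Psi\Bigl(\frac{T_{k_0}-k_0}{K^{1/2}}\Bigr)+o_p(1).$$
The limit law is bounded and nondegenerate, which contradicts (9).

*Case 3: $\rho_K=O(HK^{1/4-\gamma/2})$ and $HK^{1/4-\gamma/2}\to\infty$.* Put $\ell=\lfloor K^{1/2}\rfloor$ and $\eta=HK^{-\gamma/2}/2\le\frac12$. Let $Z$ be $s(U)$ times an independent symmetric sign, where
$$s_n^2(t)=\tfrac12\bigl[1+\eta\cos\{\pi\min(t,K)/\ell\}\bigr].$$
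Then $m=0$ and $\frac12\le s\le1$. By (10),
$$|s_n(t)-s_n(t')|\le\eta\min\{1,\pi K^{1/2}|\log(t/t')|\}\le H|\log(t/t')|^\gamma,$$
so all three assumptions hold.

Since $\eta^2K^{1/2}\to\infty$, we can choose integers $M=o(K^{1/2})$ with $M\eta^2\to\infty$. Let $k_0$ be a multiple of $2\ell$ nearest to $K/2$, and put $k_i=k_0+2\ell i$. Define $\chi\in\mathbb R^M$ by
$$\chi_i=\ell^{-1/2}(S_{k_i+\ell}-S_{k_i}),\qquad 0\le i<M.$$
Define the Gaussian vector $\chi^*$ from $\Gamma^*$ in the same way. By (9),
$$\max_i|\chi_i-\chi_i^*|=o_p(\eta).\tag{11}$$

Given $(U_{nj})$, the $\chi_i$ are independent and centered, with fourth moments at most 3. Their variances are $\frac12(1+\eta\vartheta_i)$, where $\vartheta_i$ is the average of $\cos\{\pi\min(T_j,K)/\ell\}$ over $k_i<j\le k_i+\ell$.

Let $\zeta_n=(T_{k_0}-k_0)/\ell$, which converges in law to a nondegenerate normal variable $\zeta$. Uniform spacings are exchangeable, so
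$$\max_{k_0\le j\le k_M}|T_j-j-\ell\zeta_n|=O_p\{(\ell M)^{1/2}\}=o_p(\ell).$$
All blocks are thus displaced by nearly the same amount. Uniformly in $i$,
$$\vartheta_i=\int_0^1\cos\{\pi(y+\zeta_n)\}\,dy+o_p(1)=-\frac2\pi\sin(\pi\zeta_n)+o_p(1).$$

Take four independent copies of the sample together with its Gaussian vector, marked by superscripts. For $z\in\mathbb R^M$, put
$$G(z)=\eta^{-1}\Bigl(M^{-1}\sum z_i^2-\tfrac12\Bigr).$$
Condition on the four designs and use Chebyshev's inequality with $M\eta^2\to\infty$. This gives
$$G\Bigl(\frac{\chi^1-\chi^2}{\sqrt2}\Bigr)\to_{\mathscr D}\frac{\vartheta^1+\vartheta^2}4,\qquad G\Bigl(\frac{\chi^1-\chi^2+\chi^3-\chi^4}2\Bigr)\to_{\mathscr D}\frac{\vartheta^1+\vartheta^2+\vartheta^3+\vartheta^4}8,$$
where the $\vartheta^l$ are independent copies of $-(2/\pi)\sin(\pi\zeta)$. The two limits have different variances.

By (11) and $M^{-1}\sum\chi_i^2=O_p(1)$, the limits are unchanged when $\chi$ is replaced by $\chi^*$. After that replacement, however, the two arguments of $G$ have the same law. Both are centered Gaussian with the covariance of $\chi^*$. This contradiction settles Case 3.

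Finally, if $A=0$, the law of Case 2 is $Z=0$ and cannot have the required property. The laws of Cases 1 and 3 have $m=0$ and satisfy the hypothesis of Theorem R.2. □
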